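# EXACT MINIMAX SPECTRAL DESCENT FOR EVERY SCHATTEN EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral optimizers such as Muon turn an inexact matrix gradient into an update of bounded spectral norm. The descent that a Lipschitz update rule must give up is known exactly when the gradient error is bounded in Frobenius norm. What happens when the error is measured differently? We determine the exact minimax loss, with an explicit optimal rule, under a Schatten-$p$ moment bound for every $1\le p\le\infty$, rank, sensitivity, and error level. The exponent $3/2$ is critical. For $p\ge3/2$ the Frobenius formula persists, also for worst-case errors, and only the leading singular values of the error need to be controlled. Below $3/2$ the formula fails at every rank $r\ge2$, and a third regime appears. At $p=3/2$, spectral clipping is already suboptimal. For worst-case nuclear-norm errors, $r\ge6$, and large sensitivity, the best rule improves on the polar factor by exactly the factor $1-1/r$. The upper bounds follow from one trace inequality, which transfers scalar guarantees to matrices without loss.

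## 1 INTRODUCTION

A matrix optimizer sees a gradient corrupted by sampling, rounding, and momentum lag. These errors can have very different spectra. Rounding may spread over all singular directions, while one unusual example may create a single spike. A Frobenius bound does not distinguish the two. This paper asks: *which features of the error spectrum determine the descent that a stable update can guarantee?*

Under a spectral-norm constraint, the best linearized descent comes from the polar factor of the true gradient (Bernstein & Newhouse, 2024). Anonymous (2027, Theorem 1) determines the smallest shortfall from this ideal for $L$-Lipschitz rules, gradients of rank at most $r$, and Frobenius error at most $\delta$. It is $(\sqrt r+L\delta)^2/(4L)$ when $L\delta\le\sqrt r$, and $\sqrt r\,\delta$ otherwise. The optimal rule is spectral clipping, and the proof relies on clipping being a Euclidean projection.

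We obtain the same guarantee from a weaker hypothesis, find the exponent at which it stops being possible, and solve the problem beyond that exponent. Our contributions are the following.

- We find the *exact minimax loss for every Schatten exponent* under a moment bound on the error (Theorem 1). For worst-case errors the same value is exact when $p\ge3/2$, and exact up to a factor $1-O_p(1/r)$ when $1<p<3/2$. In particular, the Frobenius guarantee needs only an $\ell_{3/2}$ bound on the $r$ largest singular values of the error.
- We prove that *the exponent $3/2$ is sharp* for every $r\ge2$. For $r\ge3$, no clipping threshold attains the optimal uncertainty term at this exponent (Proposition 2).
- We give the *finite-rank value for nuclear-norm errors*, the norm dual to the update constraint (Theorem 3).
- We obtain *stability in all unitarily invariant norms at once*. For $p\ge3/2$ this costs nothing when uncertainty dominates, and at most a factor $8/7$ otherwise (Theorem 4).

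### 1.1 Comparison with related work

**Minimax descent.** The closest work is Anonymous (2027). From it we take the loss, the rank and sensitivity constraints, the use of opposite gradients as witnesses, and the passage to stationarity. Its minimax formula follows from the case $p=2$ of Theorem 1. Sanabria (2027) studies the scalar version of this loss under unbiased finite-variance noise, and a matrix model with unknown row signs. Our errors may be biased and need not share singular vectors with the gradient. Hübler et al. (2026) and Zhang & Lin (2026) establish optimal sample-complexity rates for Muon under heavy-tailed noise. Our subject is the exact value of a single decision.

**Smoothing and sensitivity.** Clipping is the quadratic smoothing of Nesterov (2005). Woodstock (2026) gives a noiseless guarantee for projection, and Jiang et al. (2026) use clipping in training. Tradeoffs between approximation and smoothness have been studied for soft-max (Epasto et al., 2020), sublinear functions (Samakhoana & Grimmer, 2025), and spectral filters (Li & Tsuchiya, 2026). The hyperbolic tangent is an existing relaxation of sign updates (Feoktistov et al., 2026), and the Fourier proof of its stability is classical (Aleksandrov & Peller, 2016). What we add is its minimax optimality.

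**Central moments and duality.** Our constant $\kappa^q$ is the largest $q$th absolute central moment of a variable in $[-1,1]$. This is a known scalar quantity (Egozcue et al., 2012), and we claim no novelty for its properties. It also appears in the matrix moment inequalities of Léka (2015). Replacing a moment constraint by a Lagrange multiplier is standard in distributionally robust optimization (Blanchet & Murthy, 2019).

## 2 Exact minimax descent under Schatten uncertainty

**Notation and information model.** Let $\mathbb M=\mathbb R^{d_1\times d_2}$ and $k=\min(d_1,d_2)$, with singular values listed in decreasing order. The feasible directions and the descent shortfall are

$$K=\{D\in\mathbb M:\|D\|_{\rm op}\le1\},\qquad \mathcal E(G,D)=\|G\|_*-\langle G,D\rangle. \tag{1}$$

For $1\le r\le k$, we measure an error $E$ by the power mean of its leading singular values:

$$|E|_{p,r}=\Big(\frac1r\sum_{i\le r}\sigma_i(E)^p\Big)^{1/p},\qquad |E|_{\infty,r}=\|E\|_{\rm op}. \tag{2}$$

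This quantity is nondecreasing in $p$. It is at most $r^{-1/p}\|E\|_{S_p}$, where $\|\cdot\|_{S_p}$ is the Schatten norm, with equality when $\operatorname{rank}E\le r$.

Let $\mathcal S_L$ consist of all maps $S:\mathbb M\to K$, spectral or not, that are $L$-Lipschitz in Frobenius norm. The *worst-case value* is

$$\mathfrak M_{p,r}(L,\epsilon)=\inf_{S\in\mathcal S_L}\ \sup_{\operatorname{rank}G\le r,\ |G-H|_{p,r}\le\epsilon}\mathcal E(G,S(H)). \tag{3}$$

The *moment value* $\overline{\mathfrak M}_{p,r}(L,\epsilon)$ instead takes the supremum of $\mathbb E\,\mathcal E(G,S(H))$ over random pairs with $\operatorname{rank}G\le r$ and $\mathbb E|G-H|_{p,r}^p\le\epsilon^p$. For $p=\infty$, the error bound is required almost surely. Clearly $\mathfrak M_{p,r}\le\overline{\mathfrak M}_{p,r}$.

**The value function.** Put

$$\Psi(x)=\begin{cases}(1+x)^2/4,&0\le x\le1,\\ x,&x\ge1.\end{cases} \tag{4}$$

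The Frobenius value of Anonymous (2027) is $(r/L)\Psi(L\epsilon)$ with $\epsilon=\delta/\sqrt r$.

For $1<p\le3/2$, let $q=p/(p-1)\ge3$ and define

$$\rho(d)=\frac{(1+d)(1-d)^q+(1-d)(1+d)^q}{2},\quad \kappa=\max_{0\le d\le1}\rho(d)^{1/q},\quad \mu_*=\sup_{0<u<1}\frac{q\,u(1-u)}{\kappa^q-u^q}. \tag{5}$$

For $q>3$ we have $\kappa>1$, and the supremum is attained at a unique point $u_*$ (Appendix C.3). For $q=3$ we have $\kappa=\mu_*=1$, and we set $u_*=1$. With $x_1=2u_*-1$ and $x_2=\mu_*\kappa^{q-1}$, let

$$\Psi_p(x)=\begin{cases}(1+x)^2/4,&0\le x\le x_1,\\ \mu_*\kappa^q/q+\mu_*^{1-p}x^p/p,&x_1\le x\le x_2,\\ \kappa x,&x\ge x_2.\end{cases} \tag{6}$$

Thus $\Psi_{3/2}=\Psi$. For the remaining exponents, set $\Psi_p=\Psi$ when $p>3/2$, and $\Psi_1(x)=\frac14+2x$.

**The update rule.** For an odd function $f$ and a singular value decomposition $H=U\operatorname{diag}(\sigma_i)V^\top$, write $f[H]=U\operatorname{diag}(f(\sigma_i))V^\top$. Let $f_\mu$ be the odd function given for $h\ge0$ by

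$$f_\mu(h)=\max\Big\{d\in[0,1]:\ d\le h,\ \ \mu\,\frac{(1+d)^q-(1-d)^q}{2q}\le h\Big\}. \tag{7}$$

With $x=L\epsilon$, choose

$$\mu=\begin{cases}x\,(2/(1+x))^{q-1},&x\le x_1,\\ \mu_*,&x_1\le x\le x_2,\\ x/\kappa^{q-1},&x\ge x_2.\end{cases} \tag{8}$$

For $p>3/2$, use the rule for $p=3/2$, whose last constraint reads $\mu(d+d^3/3)\le h$. For $p=1$, take $\mu=0$, which gives clipping.

**Theorem 1 (Exact minimax loss for every exponent).** *Let $1\le p\le\infty$, $1\le r\le k$, $L>0$, and $\epsilon\ge0$.*

*(a) The rule $H\mapsto f_\mu[LH]$ attains the moment value, and*

$$\overline{\mathfrak M}_{p,r}(L,\epsilon)=\frac rL\,\Psi_p(L\epsilon). \tag{9}$$

*(b) If $p\ge3/2$, or if $1<p<3/2$ and $L\epsilon\le x_1$, then $\mathfrak M_{p,r}(L,\epsilon)$ also equals (9).*

*(c) If $1<p<3/2$, then $(1-C_p/r)\,\overline{\mathfrak M}_{p,r}\le\mathfrak M_{p,r}\le\overline{\mathfrak M}_{p,r}$, where $C_p$ depends only on $p$.*

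*All lower bounds use errors of rank at most $r$, and they hold for every $S:\mathbb M\to K$ satisfying only*

$$\|S(H)-S(H')\|_{\rm op}\le L\|H-H'\|_*. \tag{10}$$

*Proof idea.* The error enters the shortfall through two matrices with $r$ columns. Each of their singular values lies between the first and fourth power means of a spectral measure. Their squares satisfy an exact trace identity. These facts reduce the upper bound to a scalar inequality, which (7) solves. The lower bound mixes coordinates where stability limits the rule with coordinates where a skewed error makes the observation useless. The proof is completed in Appendix D.2. □

By its last sentence, Theorem 1 is unchanged if $|E|_{p,r}$ is replaced by $r^{-1/p}\|E\|_{S_p}$. It is also unchanged if sensitivity is measured from $S_a$ to $S_b$, for any $1\le a\le2\le b\le\infty$.

**Interpretation of the three regimes.** For small $L\epsilon$, the hardest error has equal singular values and exploits the sensitivity limit. For large $L\epsilon$, it hides the sign of the gradient. When $p<3/2$, it does this best by making a few large errors and many small ones. In the middle regime the adversary uses both strategies.

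**A concrete comparison.** Since $|E|_{3/2,r}\le\|E\|_F/\sqrt r$, part (b) gives the Frobenius guarantee on a larger set of errors. Take $k=4096$, $r=64$, and unrestricted sensitivity. If all singular values of the error equal $s$, the Frobenius certificate is $512s$, while ours at $p=3/2$ is $64s$. For a rank-one error of size $s$, the certificates are $8s$ and $4s$.

The rule (7) does not involve $r$. Given an operator-norm error bound, one rule is therefore minimax for all ranks simultaneously, and no rank bound has to be supplied.

**Proposition 2 (Sharpness of the exponent).** *Let $\epsilon>0$.*

*(a) For $r\ge2$ and $1\le p<3/2$, there is $\gamma=\gamma(p,r)>0$ such that $\mathfrak M_{p,r}(L,\epsilon)\ge(1+\gamma)r\epsilon$ for all $L$. Hence the formula $(r/L)\Psi(L\epsilon)$ fails whenever $L\epsilon\ge1$.*

*(b) For $r\ge3$ and $p=3/2$, every clipping rule $f_0[H/\tau]$, $\tau>0$, has worst-case loss strictly greater than $r\epsilon$.*

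Appendix D.3 contains the proof.

## 3 Exact descent loss under nuclear-norm uncertainty

Polar plug-in loses at most $2\delta$ when the error has nuclear norm at most $\delta$, and this constant is tight. Under Frobenius errors, calibration halves the loss of polar plug-in (Anonymous, 2027, Corollary 2). Under nuclear-norm errors, almost none of this gain remains.

**Theorem 3 (Finite-rank nuclear value).** *Put*

$$N(n)=\frac{r-n}{4L}+2\delta\Big(1-\frac1n\Big),\qquad n_*=\min\{r,\sqrt{8L\delta}\}.$$

*If $n_*\ge6$, then*

$$N(n_*)-\frac1{96L}\le\mathfrak M_{1,r}(L,\delta/r)\le N(n_*), \tag{11}$$

*with equality on the right whenever $n_*$ is an integer. In particular, for $r\ge6$ and $L\delta\ge r^2/8$, the value is exactly $2(1-1/r)\delta$. The same statements hold for the error constraint $\|G-H\|_*\le\delta$ and for the class (10).*

*Proof idea.* The adversary hides its whole budget in one of $n$ coordinates and uses the others to exploit stability. A truncated quartic penalty gives the matching rule. See Appendix E. □

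## 4 Stability in every unitarily invariant norm

Clipping has no dimension-free Lipschitz constant in operator norm, because operator Lipschitz functions are differentiable (see Aleksandrov & Peller, 2016). A smooth rule avoids this obstruction and keeps the critical exponent.

**Theorem 4 (One rule for all sensitivity norms).** *For $\tau>0$, the map $H\mapsto\tanh[H/\tau]$ is $1/\tau$-Lipschitz in every unitarily invariant norm. If $\operatorname{rank}G\le r$, then*

$$\mathcal E(G,\tanh[H/\tau])\le\frac{r\tau}3+\frac2{3\sqrt\tau}\sum_{i\le r}\sigma_i(G-H)^{3/2}. \tag{12}$$

*Fix $p\ge3/2$, either error model, and any unitarily invariant norm. Among rules that are $L$-Lipschitz in that norm, the choice $\tau=\max\{1/L,\epsilon\}$ is exactly minimax when $L\epsilon\ge1$, with value $r\epsilon$. When $L\epsilon<1$, it is within a factor $8/7$ of minimax.*

*Proof idea.* The inverse of $\tanh$ agrees with $d+d^3/3$ to fourth order, and the remainder fits within the slack of the scalar inequality. See Appendix F.1. □

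## 5 Optimization guarantees from a moment bound

Let $\mathcal L:\mathbb M\to\mathbb R$ be differentiable, with $\Delta=\mathcal L(W_0)-\inf\mathcal L\in(0,\infty)$. Suppose that, for some $\beta>0$,

$$\mathcal L(W+Z)\le\mathcal L(W)+\langle\nabla\mathcal L(W),Z\rangle+\tfrac\beta2\|Z\|_{\rm op}^2.$$

**Corollary 5 (Stationarity).** *Let $\epsilon>0$, $\eta=\sqrt{2\Delta/(\beta T)}$, and $W_{t+1}=W_t-\eta\tanh[H_t/\epsilon]$. Suppose that $G_t=\nabla\mathcal L(W_t)$ has rank at most $r$ and that $T^{-1}\sum_{t<T}\mathbb E|G_t-H_t|_{3/2,r}^{3/2}\le\epsilon^{3/2}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le\sqrt{\frac{2\beta\Delta}T}+r\epsilon. \tag{13}$$

The proof is in Appendix F.2. With $r=k$ and $\epsilon=\delta/\sqrt k$, the uncertainty term is $\sqrt k\,\delta$. Anonymous (2027, Theorem 7) shows that this term is unavoidable already for Frobenius errors bounded by $\delta$. Corollary 5 attains it for errors that may be biased, dependent, and of infinite variance.

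## 6 Conclusion

The Frobenius tradeoff between stability, uncertainty, and descent holds for all Schatten exponents $p\ge3/2$ and, at ranks $r\ge2$, for no smaller exponent. Under moment bounds, the tradeoff is now known exactly for every exponent. Two refinements remain open. For $p<3/2$, we determine the finite-rank worst-case value exactly only in the ranges of Theorems 1(b) and 3. For a general unitarily invariant sensitivity norm, Theorem 4 covers $p\ge3/2$ and leaves a factor $8/7$ when $L\epsilon<1$.

## REPRODUCIBILITY STATEMENT

The appendices prove every numbered result and use no numerical computation. The only matrix theorems quoted are von Neumann's inequality, $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$, and Ky Fan dominance: an inequality between two matrices in all Ky Fan norms holds in all unitarily invariant norms (Bhatia, 1997).

## REFERENCES

A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. arXiv:1611.01593, 2016.

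F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proceedings of the American Mathematical Society*, 144(5):1867–1875, 2016.

Anonymous. A second-order complexity theory for spectral optimization. Under review at ICLR, 2027.

J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. OPT Workshop, 2024.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

M. Egozcue, L. Fuentes García, W.-K. Wong, and R. Zitikis. The smallest upper bound for the $p$th absolute central moment of a class of random variables. *Mathematical Scientist*, 37(2):125–131, 2012.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

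D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin, and A. Beznosikov. Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling. arXiv:2605.31371, 2026.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

X. Jiang, A. Semenov, and S. U. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.

Z. Léka. Some inequalities for central moments of matrices. arXiv:1507.02417, 2015.

M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.

E. Sanabria. Regret-minimax clipping under unknown gradient noise. arXiv:2612.49485, 2027.

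Z. Woodstock. High-precision linear minimization is no slower than projection. *Optimization Letters*, 20:909–915, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A Overview

Appendix B reduces matrix guarantees to scalar ones. Appendix C constructs and calibrates the scalar rule. Appendix D gives the lower bounds and proves Theorem 1 and Proposition 2. Appendix E proves Theorem 3, and Appendix F proves Theorem 4 and Corollary 5.

Replacing $(G,H,\epsilon)$ by $(LG,LH,L\epsilon)$ multiplies the loss by $L$ and turns $L$-Lipschitz rules into $1$-Lipschitz rules. We therefore take $L=1$ and write $x$ for the error level.

## B From scalar inequalities to matrix guarantees

Write

$$\widehat H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Then $J\widehat H=-\widehat HJ$. For odd $f$, the dilation of $f[H]$ is $f(\widehat H)$.

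For symmetric $A,B$ with orthonormal eigenpairs $(a_i,y_i)$ and $(b_j,z_j)$,

$$\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle y_i,z_j\rangle^2.$$

Applied to dilations, this gives the known fact that $f[\cdot]\in\mathcal S_1$ for every odd $1$-Lipschitz $f:\mathbb R\to[-1,1]$ (Andersson et al., 2016).

### B.1 A first- and fourth-moment comparison

**Lemma 6.** *Let $D\in K$ and $Y=I-\widehat D$. For unit vectors $u\in\mathbb R^{d_1}$ and $v\in\mathbb R^{d_2}$, put $y=(u,v)/\sqrt2$. Then*

$$y^\top Yy\le\|u-Dv\|\le(y^\top Y^4y)^{1/4}. \tag{14}$$

*The same bounds hold for $\|v-D^\top u\|$.*

*Proof.* Put $a=u-Dv$, $b=v-D^\top u$, and $s=\|a\|\le2$. Then $Yy=(a,b)/\sqrt2$ and

$$\langle u,a\rangle=\langle v,b\rangle=1-u^\top Dv=y^\top Yy.$$

This proves the first inequality.

For the second, assume $s>0$. Let $w=(Y-sI)y$ and $z=(Y+sI)w=(Y^2-s^2I)y$. The preceding identity gives

$$w^\top Jw=\frac{\|a-su\|^2-\|b-sv\|^2}2=\frac{\|a\|^2-\|b\|^2}2=s^2-y^\top Y^2y=-\langle z,y\rangle.$$

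Since $J$ anticommutes with $\widehat D$,

$$(Y+sI)^{-1}J(Y+sI)^{-1}=J\big((1+s)^2I-\widehat D^2\big)^{-1}.$$

This matrix has norm at most $1/(s^2+2s)$, so $w^\top Jw\le\|z\|^2/(s^2+2s)$. Using $s\le2$, we conclude that

$$y^\top Y^4y=\|z+s^2y\|^2=s^4+\|z\|^2-2s^2w^\top Jw\ge s^4+\Big(1-\frac{2s}{s+2}\Big)\|z\|^2\ge s^4.$$

Exchanging $(u,v,D)$ with $(v,u,D^\top)$ proves the last claim. □

### B.2 The transfer inequality

Call a continuous $F:[0,2]\to\mathbb R$ *admissible* if, for some $\Gamma\in\mathbb R$, the function $\varphi(s)=F(s)-\Gamma s^2$ is convex both in $s$ and as a function of $s^4$. Write $F^*(e)=\max_{0\le s\le2}\{es-F(s)\}$.

**Lemma 7 (Transfer).** *Let $f:\mathbb R\to[-1,1]$ be odd and let $F$ be admissible. Suppose that $h(1-f(h))+F(1-f(h))\le c$ for all real $h$. Then, for all $H$ and all $G$ of rank at most $r$,*

$$\mathcal E(G,f[H])\le rc+\sum_{i\le r}F^*(\sigma_i(G-H)). \tag{15}$$

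*Proof.* Write $G=U\Sigma V^\top$, where $U$ and $V$ have exactly $r$ orthonormal columns and $\Sigma$ is diagonal and nonnegative. Set

$$D=f[H],\quad Y=I-\widehat D,\quad A=U-DV,\quad B=V-D^\top U,\quad X=\frac1{\sqrt2}\binom UV.$$

Then $X^\top X=I_r$, $YX=\frac1{\sqrt2}\binom AB$, and $0\preceq Y\preceq2I$.

*Step 1: A trace inequality.* We claim that

$$\frac12\sum_{i\le r}\big[F(\sigma_i(A))+F(\sigma_i(B))\big]\le\operatorname{tr}X^\top F(Y)X. \tag{16}$$

For $F(s)=s^2$, both sides equal $\|YX\|_F^2$. It therefore suffices to prove (16) for $\varphi$.

Let $s_0$ minimize $\varphi$ on $[0,2]$, and put

$$\varphi_1(s)=\varphi(\min\{s,s_0\}),\qquad \varphi_4(w)=\varphi(\max\{w^{1/4},s_0\})-\varphi(s_0).$$

Both functions are convex. The first is nonincreasing, the second is nondecreasing, and $\varphi(s)=\varphi_1(s)+\varphi_4(s^4)$.

Let $z_1,\dots,z_r$ be an orthonormal basis of right singular vectors of $A$, and let $y_i=Xz_i$. Apply Lemma 6 to $Uz_i$ and $Vz_i$, and then Jensen's inequality:

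$$\varphi(\sigma_i(A))\le\varphi_1(y_i^\top Yy_i)+\varphi_4(y_i^\top Y^4y_i)\le y_i^\top\varphi(Y)y_i.$$

Summing gives $\sum_i\varphi(\sigma_i(A))\le\operatorname{tr}X^\top\varphi(Y)X$. The same argument applies to $B$, using its own right singular vectors. This proves (16).

*Step 2: The loss.* Both $\langle GV,A\rangle$ and $\langle G^\top U,B\rangle$ equal $\mathcal E(G,D)$. Averaging them and substituting $G=H+E$ gives

$$\mathcal E(G,D)=\operatorname{tr}X^\top\widehat HYX+\tfrac12\langle EV,A\rangle+\tfrac12\langle E^\top U,B\rangle.$$

By von Neumann's inequality, the last two terms sum to at most $\frac12\sum_{i\le r}\sigma_i(E)(\sigma_i(A)+\sigma_i(B))$. Now use $es\le F^*(e)+F(s)$ and (16):

$$\mathcal E(G,D)\le\operatorname{tr}X^\top\big(\widehat HY+F(Y)\big)X+\sum_{i\le r}F^*(\sigma_i(E)).$$

Since $Y=I-f(\widehat H)$, the hypothesis gives $\widehat HY+F(Y)\preceq cI$. □

## C The scalar rule and its calibration

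### C.1 Balancing the two signs

**Lemma 8.** *Let $F$ be continuous on $[0,2]$, and suppose that $b(d)=(F(1+d)-F(1-d))/2$ is convex on $[0,1]$. Put $\chi(d)=\max\{d,b(d)\}$. Let $f$ be the odd function equal to $\chi^{-1}$ on $[0,\chi(1)]$ and to $1$ beyond. Then $f$ is $1$-Lipschitz. For every real $h$, with $d=|f(h)|$,*

$$h(1-f(h))+F(1-f(h))\le\max\Big\{d(1-d)+F(1-d),\ \tfrac{1+d}2F(1-d)+\tfrac{1-d}2F(1+d)\Big\}. \tag{17}$$

*Proof.* The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(d)\ge d$. All its secant slopes are therefore at least one, so $f$ is well defined and $1$-Lipschitz.

The second entry of the maximum equals both $b(d)(1-d)+F(1-d)$ and $-b(d)(1+d)+F(1+d)$. If $h\le0$, then $h\le-b(d)$, so this entry bounds the left side. If $h>0$ and $d<1$, then $h=d$ or $h=b(d)$, and the left side equals one of the two entries. If $h>0$ and $d=1$, it equals $F(0)$, which is the first entry. □

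For $F(s)=\mu s^q/q$ with $q\ge3$, the function $b$ is convex, and the resulting rule is $f_\mu$.

### C.2 A certificate for every $q\ge3$

The function $s^q$ is admissible for $q\ge4$. For $3\le q<4$, we enlarge it near the ends of $[0,2]$, where (17) has slack.

**Lemma 9.** *For $3\le q<4$, the function $F_q(s)=s^q+4(|s-1|-3/5)_+^3$ is admissible.*

*Proof.* Take $\Gamma=\frac12q(q-1)(2/5)^{q-2}$. The function $\varphi=F_q-\Gamma s^2$ is twice continuously differentiable. For $s\ge2/5$, clearly $\varphi''\ge0$. For $s\le2/5$, the mean value theorem gives

$$\varphi''(s)\ge\big(24-q(q-1)(q-2)\big)(2/5-s)\ge0.$$

Convexity in $s^4$ is equivalent to $s\varphi''-3\varphi'\ge0$. The part $s^q-\Gamma s^2$ contributes $qsR(s)$ to this expression, where

$$R(s)=2(q-1)(2/5)^{q-2}-(4-q)s^{q-2}.$$

With $t=q-3$, the inequality $R(8/5)\ge0$ reads $(1-t)4^t\le1+t/2$. It holds because $(1-t)e^t\le1$ and $(4/e)^t\le(3/2)^t\le1+t/2$. Since $R$ is decreasing, $R\ge0$ on $[0,8/5]$.

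On $[0,2/5]$, the added cubic contributes $24s(2/5-s)+36(2/5-s)^2\ge0$. On $[2/5,8/5]$ it vanishes.

On $[8/5,2]$, we have $|R'|=(4-q)(q-2)s^{q-3}\le2$, so $qsR(s)\ge-8s(s-8/5)$. Here $s-8/5\le s/5$, so the cubic contributes

$$24s(s-8/5)-36(s-8/5)^2\ge16s(s-8/5).$$

The total is nonnegative on all three intervals. □

Define

$$a_\mu(u)=u(1-u)+\frac{\mu u^q}q,\qquad c(\mu)=\max\Big\{\max_{0\le u\le1}a_\mu(u),\ \frac{\mu\kappa^q}q\Big\}.$$

**Lemma 10.** *For $1<p\le3/2$, $\mu>0$, and $\operatorname{rank}G\le r$,*

$$\mathcal E(G,f_\mu[H])\le r\Big(c(\mu)+\frac{\mu^{1-p}}p\,|G-H|_{p,r}^p\Big). \tag{18}$$

*Proof.* For $F=\mu s^q/q$, the right side of (17) is

$$M(d)=\max\{a_\mu(1-d),\ \mu\rho(d)/q\}\le c(\mu).$$

Young's inequality gives $F^*(e)\le\mu^{1-p}e^p/p$ for $e\ge0$. If $q\ge4$, Lemma 7 now proves (18).

If $3\le q<4$, we apply Lemma 7 to the same rule with the larger function $\mu F_q/q$. Its conjugate obeys the same bound. The scalar expression increases by $4(\mu/q)(d-3/5)_+^3$, and $\mu/q\le c(\mu)$ because $\kappa^q\ge\rho(0)=1$. It thus suffices to prove

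$$M(d)\le c(\mu)\big(1-4(d-3/5)^3\big)\qquad(3/5\le d\le1).$$

For the first entry of $M$, the inequality $(1-d)^q\le4d(1-d)2^{-q}$ gives

$$a_\mu(1-d)\le4d(1-d)\,a_\mu(1/2)\le\big(1-4(d-1/2)^2\big)c(\mu),$$

which is enough.

For the second entry, put $z=d^2$. Then

$$\rho(d)=(1-z)\alpha(z),\qquad \alpha(z)=\sum_{j\ge0}\binom{q-1}{2j}z^j.$$

Since $2\le q-1<3$, the coefficient of $z$ is at most $3$, and all later coefficients are nonpositive. Hence $\alpha(z)=1+3z-\sum_{j\ge1}c_jz^j$ with $c_j\ge0$. Each $z^j/(1+3z)$ is increasing, so $\alpha(z)/(1+3z)$ is nonincreasing. Comparison with $z=1/3$ gives

$$\rho(d)\le\tfrac34(1-z)(1+3z)\,\rho(3^{-1/2})\le\Big(1-\frac{(3d^2-1)^2}4\Big)\kappa^q.$$

Finally, $3d^2-1\ge3(d^2-9/25)\ge\frac{18}5(d-3/5)$. Therefore $(3d^2-1)^2/4\ge3(d-3/5)^2\ge4(d-3/5)^3$. □

### C.3 Choosing the multiplier

For $q=3$, we have $\rho(d)=1-d^4$, and the ratio in (5) is $3u/(1+u+u^2)$. Thus $\kappa=\mu_*=1$. For $q>3$, the expansion $\rho(d)=1+\frac12q(q-3)d^2+O(d^4)$ shows that $\kappa>1$.

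**Lemma 11.** *Let $1<p\le3/2$ and $x>0$, and let $\mu$ be given by (8). There are $t\in[0,1]$ and $u\in[1/2,1]$ such that $w=tu^q+(1-t)\kappa^q$ satisfies*

$$\mu^pw=x^p,\qquad c(\mu)+\frac{\mu^{1-p}x^p}p=tu(1-u)+\mu w=\Psi_p(x). \tag{19}$$

*Proof.* For $\nu\ge0$, the derivative $a_\nu'(u)=1-2u+\nu u^{q-1}$ is positive on $[0,1/2)$ and is strictly convex if $\nu>0$. So $a_\nu$ has at most one interior local maximum.

By the definition of $\mu_*$, we have $\max a_\nu>\nu\kappa^q/q$ exactly when $\nu<\mu_*$. Also $a_\nu(1)\le\nu\kappa^q/q$. Thus, for $\nu<\mu_*$, the maximizer of $a_\nu$ is interior and unique.

Consider $\nu=\mu_*$. If $q>3$, the ratio in (5) is continuous on $[0,1]$ and vanishes at both ends. Its maximizers are interior and are exactly those of $a_{\mu_*}$, so $u_*$ is unique. If $q=3$, then $a_1(u)=(1-(1-u)^3)/3$ has the unique maximizer $u_*=1$, where its derivative vanishes. In both cases $a_{\mu_*}(u_*)=\mu_*\kappa^q/q$.

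The maximizer $u(\nu)$ is therefore unique on $[0,\mu_*]$, and hence continuous. It runs from $1/2$ to $u_*$ and satisfies $\nu u(\nu)^{q-1}=2u(\nu)-1$. In particular, $x_1=\mu_*u_*^{q-1}\le x_2$. Choose the parameters as follows.

- If $x\le x_1$, take $t=1$ and $u=(1+x)/2$. By the intermediate value theorem, $u=u(\nu)$ for some $\nu\le\mu_*$. Stationarity forces $\nu=\mu$.
- If $x_1\le x\le x_2$, take $u=u_*$. Since $(x/\mu_*)^p\in[u_*^q,\kappa^q]$, some $t$ gives $w=(x/\mu_*)^p$.
- If $x\ge x_2$, take $t=0$ and $u=u_*$. Here $\mu\ge\mu_*$.

In each case $\mu^pw=x^p$, and

$$c(\mu)=t\,a_\mu(u)+(1-t)\mu\kappa^q/q=tu(1-u)+\mu w/q.$$

Adding $\mu^{1-p}x^p/p=\mu w/p$ gives $tu(1-u)+\mu w$. Substitution in the three cases gives the three branches of (6). □

## D Lower bounds and proofs of the minimax results

### D.1 Diagonal witnesses

Let $S$ satisfy (10) with $L=1$. Fix $h\in\mathbb R^r$. Let $e\in\mathbb R^r$ be random with finitely many values, and let $\varsigma$ be an independent uniform sign vector. Padding with zeros, set

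$$H=\operatorname{diag}(\varsigma_ih_i),\qquad G=\operatorname{diag}(\varsigma_i(h_i+e_i)).$$

Flipping $\varsigma_i$ changes $H$ by $2|h_i|$ in nuclear norm. By (10), $|\mathbb E\,\varsigma_iS(H)_{ii}|\le|h_i|$. Independence then gives

$$\mathbb E\,\mathcal E(G,S(H))\ge\sum_{i\le r}\Big(\mathbb E|h_i+e_i|-|h_i|\,|h_i+\mathbb Ee_i|\Big). \tag{20}$$

We use two kinds of coordinate.

- *Type A:* $h_i=1-u$ with $u\in[0,1]$, and $e_i\ge0$ is deterministic. Its term in (20) is $u(1-u)+ue_i$. Put $Z_i=u$.
- *Type B:* $h_i=-\mathbb Ee_i$. Its term is $\mathbb E|e_i-\mathbb Ee_i|$. For any random sign $\xi_i$, this is at least $\mathbb E[(e_i-\mathbb Ee_i)\xi_i]=\mathbb E[e_iZ_i]$, where $Z_i=\xi_i-\mathbb E\xi_i$.

With $n_A$ coordinates of type A,

$$\mathbb E\,\mathcal E(G,S(H))\ge n_Au(1-u)+\mathbb E\langle e,Z\rangle. \tag{21}$$

Note that $|G-H|_{p,r}=r^{-1/p}\|e\|_p$. If this is at most $x$ for every outcome, then (20) and (21) also bound the worst-case loss from below. For type B, $\mathbb E|Z_i|^q=\rho(\mathbb E\xi_i)$, where $\rho$ is defined on $[-1,1]$ by (5).

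### D.2 Proof of Theorem 1

*Proof. Upper bounds.* The rule lies in $\mathcal S_1$ by Lemma 8 and Appendix B. Taking $F=0$ in Lemmas 7 and 8 gives

$$\mathcal E(G,f_0[H])\le r\big(\tfrac14+2|G-H|_{1,r}\big).$$

This covers $p=1$, and also $x=0$ for every $p$. For $1<p\le3/2$ and $x>0$, take expectations in (18) and apply (19). For $p>3/2$, monotonicity of power means gives $\mathbb E|G-H|_{3/2,r}^{3/2}\le x^{3/2}$, so the bound for $p=3/2$ applies.

*Flat errors.* Use only type A, with $e_i=x$ and $u=\min\{1,(1+x)/2\}$. Then (21) gives $\mathfrak M_{p,r}\ge r\Psi(x)$ for every $p$. This proves (b). It also proves (a) for $p\ge3/2$ and settles $x=0$. Assume $x>0$ from now on.

*The moment value for $1<p<3/2$.* Take $t,u,w$ from Lemma 11, and let $m_*$ maximize $\rho$. With probability $t$, use a witness whose coordinates are all of type A. Otherwise use one whose coordinates are all of type B, with $\mathbb E\xi_i=m_*$. In both, set $e_i=\mu\operatorname{sign}(Z_i)|Z_i|^{q-1}$.

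The mixture has $\mathbb E|G-H|_{p,r}^p=\mu^pw=x^p$. Applying (21) to each component shows that its expected loss is at least $r(tu(1-u)+\mu w)=r\Psi_p(x)$.

*The moment value for $p=1$.* Fix $0<\eta<1$. With probability $1-\eta$, use type A with $u=1/2$ and $e=0$. With probability $\eta$, use type B, where each $e_i$ equals $x/\eta^2$ with conditional probability $\eta$ and is zero otherwise. Then $\mathbb E|G-H|_{1,r}=x$. By (20), the expected loss is at least $r(1-\eta)(\frac14+2x)$. Letting $\eta\to0$ completes (a).

*Part (c).* Let $\ell$ be the Lipschitz constant of $\rho$ on $[-1,1]$, and put $C_p=1+2^q\ell$. We may assume $r>C_p$. Use $n_A=\lfloor tr\rfloor$ coordinates of type A and $n=r-n_A$ of type B.

If $n>0$, choose $j\in\{0,\dots,n\}$ so that $m=1-2j/n$ is within $1/n$ of $m_*$. Draw the type B signs uniformly among vectors with exactly $j$ minus signs. Then $Q=\sum_i|Z_i|^q$ is deterministic. Since $u\le\kappa$ and $w\ge2^{-q}$,

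$$Q\ge n_Au^q+n\kappa^q-\ell\ge rw-\ell\ge rw(1-2^q\ell/r)>0.$$

This bound also holds when $n=0$.

Set $e_i=x(r/Q)^{1/p}\operatorname{sign}(Z_i)|Z_i|^{q-1}$. The type A errors are deterministic, and $|G-H|_{p,r}=x$ for every outcome. Moreover, $xw^{1/q}=\mu w$, so

$$\langle e,Z\rangle=xr^{1/p}Q^{1/q}\ge r\mu w\,(1-2^q\ell/r).$$

By (21), the loss is at least $r\Psi_p(x)-\frac14-2^q\ell\mu w$. Both $\frac14$ and $\mu w$ are at most $\Psi_p(x)$, so this is at least $(r-C_p)\Psi_p(x)$. □

### D.3 Proof of Proposition 2

*Proof. (a)* The uncertainty set grows as $p$ decreases, so we may assume $p>1$. Use only type B. Let $(\xi_1,\xi_2)=(1,1)$ with probability $m$, and let it equal each of $(1,-1)$ and $(-1,1)$ with probability $(1-m)/2$. Let the remaining signs be uniform.

For each outcome, choose $e$ with $\|e\|_p=r^{1/p}x$ and $\langle e,Z\rangle=r^{1/p}x\|Z\|_q$. By (21), the loss divided by $rx$ is at least

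$$m\Big(\frac{r-2+2(1-m)^q}r\Big)^{1/q}+(1-m)\Big(\frac{r-2+(1-m)^q+(1+m)^q}r\Big)^{1/q}.$$

As $m\to0$, this equals

$$m\Big(1-\frac{2m}r\Big)+(1-m)\Big(1+\frac{(q-1)m^2}r\Big)+O(m^3)=1+\frac{q-3}r\,m^2+O(m^3).$$

Since $q>3$, it exceeds one for small $m>0$.

*(b)* Rescale so that $\epsilon=1$. For $0\le e\le3\tau$, the scalar pair $h=(\tau-e)/2$, $g=h+e$ has clipping loss $(\tau+e)^2/(4\tau)$. We place such pairs on $r$ diagonal entries.

If $\tau\ge1/3$ and $\tau\ne1$, taking every $e_i=1$ gives loss greater than $r$. If $\tau<1/3$, the pairs $h=-\tau$, $g=1-\tau$ give loss $2(1-\tau)r>r$.

For $\tau=1$, take $e_i=w_i^{2/3}$ with $(w_i)=(1+2\eta,1-\eta,1-\eta,1,\dots,1)$. This error is admissible. The loss is $\sum_i\phi(w_i)$, where $\phi(w)=(1+w^{2/3})^2/4$. We have $\phi(1)=1$, $\phi''(1)=0$, and $\phi'''(1)=2/27$. The loss is therefore $r+\frac2{27}\eta^3+O(\eta^4)$, which exceeds $r$ for small $\eta>0$. □

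## E Proof of Theorem 3

*Proof. Lower bound.* Fix an integer $1\le j\le r$. Use $r-j$ coordinates of type A, with $u=1/2$ and zero error. The other $j$ coordinates are of type B, and one of them, chosen uniformly, receives the whole error $\delta$. Each of these contributes $2(\delta/j)(1-1/j)$ to (20). The value is therefore at least $N(j)$, and the error has nuclear norm $\delta$.

Write $n=n_*$. If $n$ is an integer, take $j=n$. Otherwise $n^2=8\delta$, and a nearest integer $j\in[6,r]$ satisfies

$$N(n)-N(j)=\frac{(j-n)^2}{4j}\le\frac1{96}.$$

*Upper bound.* Put

$$s_0=2-\frac2n,\qquad \theta=s_0^3\Big(s_0-\frac8n\Big),\qquad F(s)=\frac{\delta}{4s_0^3}\,(s^4-\theta)_+.$$

The function $F$ is admissible, with $F(s_0)=2\delta/n$ and $F'(s_0)=\delta$. Hence $F^*(\delta)=2\delta-4\delta/n$.

Since $n\ge6$, we have $\theta\ge125/81>1$. Thus $F$ vanishes on $[0,1]$, and $b(d)=F(1+d)/2$ is convex. Let $f$ be the rule of Lemma 8.

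The first entry in (17) is at most $1/4\le2\delta/n^2$. The second is $(2-s)F(s)/2$, with $s=1+d$. This function is log-concave on the interval where it is positive. It is stationary at $s_0$, because $(2-s_0)F'(s_0)=F(s_0)$. Its maximum is therefore $2\delta/n^2$.

The conjugate $F^*$ is convex, with $F^*(0)=0\le F^*(\delta)$. So $\sum_{i\le r}F^*(\sigma_i)\le F^*(\delta)$ whenever $\sum_{i\le r}\sigma_i\le\delta$. Lemma 7 gives

$$\mathcal E(G,f[H])\le\frac{2\delta r}{n^2}+2\delta-\frac{4\delta}n.$$

The right side equals $N(n)$ both when $n=r$ and when $n^2=8\delta$. □

## F The smooth rule and stationarity

### F.1 Proof of Theorem 4

*Proof. Stability.* The derivative $\operatorname{sech}^2$ of $\tanh$ is the characteristic function of the probability measure $d\nu(\theta)=\theta\,d\theta/(2\sinh(\pi\theta/2))$. Hence $\tanh h=\int(e^{i\theta h}-1)/(i\theta)\,d\nu(\theta)$. For symmetric $A,B$, Duhamel's formula gives

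$$\tanh A-\tanh B=\int\!\!\int_0^1e^{i\theta sA}(A-B)e^{i\theta(1-s)B}\,ds\,d\nu(\theta).$$

Thus $\tanh$ is nonexpansive on symmetric matrices in every Ky Fan norm. The Ky Fan $2j$-norm of a dilation is twice the Ky Fan $j$-norm of the original matrix. Ky Fan dominance now proves the stability claim.

*The certificate.* By scaling, take $\tau=1$. With $d=\tanh|h|$, the series for $\operatorname{artanh}$ gives

$$d+\frac{d^3}3\le|h|\le d+\frac{d^3}{3(1-d^2)}.$$

Put $s=1-\tanh h$. For $h\ge0$, the upper estimate gives $3hs+s^3\le1-d^4/(1+d)$. For $h\le0$, the lower estimate gives $3hs+s^3\le1-d^4$. Both bounds are at most $1-d^4/2$.

For $d\ge3/5$, we have $4(d-3/5)^3\le4(2d/5)^3\le d^4/2$. Therefore

$$hs+F_3(s)/3\le1/3\qquad\text{for all }h. \tag{22}$$

The conjugate of $F_3/3$ is at most $\frac23e^{3/2}$, so Lemmas 7 and 9 prove (12).

*Optimality.* Once normalized on rank-one matrices, every unitarily invariant norm lies between the operator and nuclear norms. Every competing rule therefore satisfies (10), and its loss is at least $r\Psi(x)$ by Theorem 1. For the upper bounds it suffices, as before, to treat the moment model with $p=3/2$.

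If $x\ge1$, taking expectations in (12) with $\tau=x$ gives $rx=r\Psi(x)$.

If $x<1$, take $\tau=1$ and $\mu=4x/(1+x)^2\in[0,1)$. We have $hs=2h/(1+e^{2h})\le2/7$, because $\min_y(2+2e^y-7y)=9-7\ln(7/2)>0$. Combining this with (22), with weights $1-\mu$ and $\mu$, gives

$$hs+\frac{\mu F_3(s)}3\le\frac27+\frac\mu{21}=\frac87\,a_\mu(1/2)\le\frac87\,c(\mu).$$

For $x>0$, Lemma 7 and (19) bound the expected loss by $\frac87r\Psi(x)$. For $x=0$, Lemma 7 with $F=0$ gives the same bound. □

### F.2 Proof of Corollary 5

*Proof.* Put $D_t=\tanh[H_t/\epsilon]\in K$. Smoothness gives

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\eta\|G_t\|_*+\eta\,\mathcal E(G_t,D_t)+\beta\eta^2/2.$$

Summing along each trajectory,

$$\frac1T\sum_{t<T}\|G_t\|_*\le\frac\Delta{\eta T}+\frac{\beta\eta}2+\frac1T\sum_{t<T}\mathcal E(G_t,D_t).$$

By (12), the last average has expectation at most $r\epsilon/3+2r\epsilon/3=r\epsilon$. Substituting the value of $\eta$ proves (13). □
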